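# Small Subgradients at Small Distances: The Oracle Complexity of Stationarity in Nonsmooth Convex Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many exact subgradients are needed to get within distance $\delta$ of an $\varepsilon$-stationary point of a $G$-Lipschitz convex function, starting at distance $R$ from a minimizer. For every $\ell_p$ norm with $1<p<\infty$, the dimension-free answer is
$$\Theta_p\Big(\big(\tfrac G\varepsilon\log\tfrac R\delta\big)^{\max\{2,p\}}\Big).$$
The upper bound comes from a black-box conversion of any online linear learner. It is deterministic, works in any norm, and uses neither function values nor $R$. The lower bound holds for randomized algorithms that see the function value and the whole subdifferential at each query. We also obtain tight bounds for the gradient of the Moreau envelope, for the stopping test of bundle methods, and for Goldstein stationarity when $\delta/R\le(\varepsilon/G)^2$.

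## 1 Introduction

Consider the problem
$$\min_{x\in\mathbb R^d} f(x),\tag{P}$$
where $f$ is convex and $G$-Lipschitz in a norm $\|\cdot\|$ with dual norm $\|\cdot\|_*$, and some minimizer satisfies $\|x_*\|\le R$. Hinge-loss classification and least absolute deviations are standard examples. The cost of making $f(x)-f(x_*)$ small has long been known (Nemirovski and Yudin, 1983). Our subject is the cost of approximately satisfying the optimality condition $0\in\partial f(x)$. This condition underlies stopping rules, and when (P) is a Lagrangian dual it expresses primal feasibility.

One cannot ask for a small subgradient at the output itself, since no finite number of queries guarantees one (Kornowski and Shamir, 2022). The usual remedy is to allow a small displacement. A point $x$ is **$(\delta,\varepsilon)$-near-stationary** if
$$\|y-x\|\le\delta\quad\text{and}\quad\|g\|_*\le\varepsilon\qquad\text{for some } y \text{ and some } g\in\partial f(y).$$
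It is **$(\delta,\varepsilon)$-Goldstein-stationary** if some convex combination of subgradients taken within distance $\delta$ of $x$ has dual norm at most $\varepsilon$. The first property implies the second. We ask:

> *How many exact subgradients does it take to find such a point, when the dimension is unrestricted?*

Davis and Drusvyatskiy (2018) obtained a Euclidean rate of order $\varepsilon^{-2}$ up to logarithms, and Kornowski and Shamir (2022) gave upper and lower bounds for the Goldstein version. The joint dependence on $\delta$ and $\varepsilon$ was left undetermined. Logarithms matter here because $\log(R/\delta)$ is the number of correct digits in the answer. Its exponent decides whether linear convergence in $\delta$ is possible.

**Our contributions.** We answer the question for near-stationarity up to constant factors, in every $\ell_p$ geometry with $1<p<\infty$. Theorem 1 shows that in any norm the problem reduces to online linear optimization with average regret of order $\varepsilon/(G\log(R/\delta))$. Theorems 2 and 3 give matching lower bounds. In particular, for fixed $\varepsilon$, the best Euclidean radius after $T$ queries is $R\exp(-\Theta(\varepsilon\sqrt T/G))$, so dimension-free linear convergence is impossible. Corollary 4 transfers these bounds to the other common criteria.

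| Result | Criterion | Norm | Queries |
|---|---|---|---|
| Subgradient method (Section 3.1) | near-stationary | $\ell_2$ | $O(G^2R^2/(\varepsilon\delta)^2)$ |
| Zhang et al. (2020), Davis et al. (2022) | Goldstein | $\ell_2$ | $\tilde O(G^3R/(\varepsilon^3\delta))$, without convexity |
| Davis and Drusvyatskiy (2018) | Moreau envelope | $\ell_2$ | $\tilde O(\varepsilon^{-2})$, other parameters fixed |
| **Theorem 1** | near-stationary | $\ell_p$ | $O_p\big((G\varepsilon^{-1}\log(R/\delta))^{\kappa}\big)$ |
| **Theorems 2 and 3** | near-stationary | $\ell_p$ | $\Omega_p\big((G\varepsilon^{-1}\log(R/\delta))^{\kappa}\big)$ |

*Table 1: Dimension-free bounds for (P). Here and below, $\kappa=\max\{2,p\}$.*

## 2 Related Work

The closest results are listed in Table 1. We group the remaining work by topic and identify the tools we borrow.

**Nonsmooth stationarity.** Zhang et al. (2020) began the complexity analysis of Goldstein's (1977) criterion, and Davis et al. (2022) extended it to the standard oracle. Without convexity, near-stationarity admits no dimension-free bound (Kornowski and Shamir, 2021). Kornowski and Shamir (2022) show that convexity improves the Goldstein rate and emphasize that the two criteria differ even for convex functions. We know of no earlier exact-oracle lower bound for the convex problem that is superlinear in $\log(R/\delta)$.

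**Recursive regularization.** Allen-Zhu (2018) makes gradients small by adding quadratic penalties of geometrically increasing strength. Davis and Drusvyatskiy (2018) apply this method to nonsmooth functions. For smooth stochastic problems, Foster et al. (2019) prove an upper bound with three logarithms and a lower bound with one. Three logarithms also appear in the minimax bounds of Chen and Luo (2024). The logarithm in the lower bound of Foster et al. comes from noisy binary search, so that argument does not apply to an exact oracle.

**Approximate subgradients.** Bundle methods aggregate subgradients and track the resulting linearization error (Hiriart-Urruty and Lemaréchal, 1993). We use two classical tools from this area: the transportation formula (see Burachik, Sagastizábal and Svaiter, 1999) and the theorem of Brøndsted and Rockafellar (1965). Geometrically shrinking steps are also classical (Goffin, 1977).

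**Reductions to online learning.** Our warm start is the usual online-to-batch conversion. Letting a learner choose displacements in order to reach stationarity is the idea behind the online-to-nonconvex conversion of Cutkosky, Mehta and Orabona (2023). Our learner receives increments of a momentum vector, and we track a linearization error in place of the function value.

**Lower bound techniques.** Maxima of affine functions that reveal one direction per query go back to Nemirovski and Yudin (1983); see also the zero-chains of Carmon et al. (2020). To handle randomized algorithms in $\ell_p$, we use random sign vectors and an additional norm term, in the manner of Diakonikolas and Guzmán (2020). The new ingredient is the choice of affine pieces in Sections 6.1 and 6.2.

## 3 Algorithms and theory

We first describe certificates of stationarity and the cost of the standard approaches. We then give the conversion and the lower bounds. All proofs are in the supplementary material. Logarithms are natural unless a base is shown.

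### 3.1 Baselines: the subgradient method and regularization

Call $(x,m,\eta)$ a **certificate** if
$$f(u)\ge f(x)+\langle m,u-x\rangle-\eta\qquad\text{for all }u.\tag{1}$$
Taking $u=x$ shows that $\eta\ge0$. By Fact 1 below, a certificate proves that $x$ is $(\delta,\|m\|_*+\eta/\delta)$-near-stationary for every $\delta>0$.

In the Euclidean case, $T$ steps of the subgradient method give a certificate with $m=0$ and $\eta=GR/\sqrt T$. This yields the first row of Table 1. Recursive regularization instead passes through about $K=\log(R/\delta)$ scales. Its analysis adds the errors of the scales by the triangle inequality, so each scale must be solved to accuracy $\varepsilon/K$. The total is at least of order $K\cdot(KG/\varepsilon)^2$. We will use a single online learner across all scales and pay its regret once.

### 3.2 The shrinking-radius conversion

An online learner plays $z_t$ with $\|z_t\|\le1$ and then receives a loss $\ell_t$ with $\|\ell_t\|_*\le1$. For $\gamma\in(0,1)$, a **$\gamma$-learner** is a deterministic learner that runs for $T=H(\gamma)$ rounds and guarantees, for every loss sequence,
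$$\sum_{t=1}^T\langle\ell_t,z_t\rangle+\Big\|\sum_{t=1}^T\ell_t\Big\|_*\le\gamma T.\tag{2}$$
The left side is its regret against the unit ball. We take $H$ nonincreasing with $H(\gamma)\ge1/\gamma$. Mirror descent (Nemirovski and Yudin, 1983; Srebro, Sridharan and Tewari, 2011) gives:

- $H(\gamma)=\lceil\gamma^{-2}\rceil$ for $\ell_2$;
- $H(\gamma)=\lceil C_p\gamma^{-\kappa}\rceil$ for $\ell_p$ with $1<p<\infty$, where $C_p$ depends only on $p$;
- $H(\gamma)=\lceil2\gamma^{-2}\log(2d)\rceil$ for $\ell_1$.

**Algorithm 1: Shrinking-radius conversion.** *Input:* $G,\varepsilon,\delta$.

1. *Warm start.* For $r=2\delta,4\delta,8\delta,\dots$:
   - Run a fresh $\frac{\varepsilon}{6G}$-learner. In each round query $g_t\in\partial f(rz_t)$ and send the loss $g_t/G$.
   - Let $x_0$ and $m_0$ be the averages of the query points and of the subgradients in this run.
   - If $\|m_0\|_*\le\varepsilon/3$, keep $r,x_0,m_0$ and go to step 2.
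2. Set $\Lambda=\log(r/\delta)$, $\gamma=\varepsilon/(4G\Lambda)$, $T=H(\gamma)$ and $\alpha=\Lambda/T$. Start a fresh $\gamma$-learner.
3. For $t=1,\dots,T$:
   - Receive $z_t$ and query $g_t\in\partial f(y_t)$ at $y_t=x_{t-1}+r(1-\alpha)^{t-1}z_t$.
   - Send the loss $(g_t-m_{t-1})/(2G)$.
   - Set $x_t=(1-\alpha)x_{t-1}+\alpha y_t$ and $m_t=(1-\alpha)m_{t-1}+\alpha g_t$.
4. Return $x_T$.

The linearization error of $(x_t,m_t)$ accumulates the increments $m_t-m_{t-1}$, each weighted by the distance at which it was observed. The radius shrinks at the rate at which averaging forgets the past. After rescaling, the weights therefore cancel and leave the learner's cumulative loss.

**Upper bound.** The guarantee holds in any norm and for any choice of subgradients by the oracle.

**Theorem 1.** *Let $0<\varepsilon\le G$ and $0<\delta\le R$. The output of Algorithm 1 has a certificate $(x_T,m_T,\eta_T)$, computable from the queries, such that*
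$$\|m_T\|_*+\eta_T/\delta\le\varepsilon.$$
*In particular, $x_T$ is $(\delta,\varepsilon)$-near-stationary. The number of queries is at most*
$$H\Big(\frac{\varepsilon}{4G\log(4R/\delta)}\Big)+H\Big(\frac{\varepsilon}{6G}\Big)\log_2\frac{4R}{\delta}.$$

**Discussion of the rate.** In $\ell_p$, the first term is $O_p((G\varepsilon^{-1}\log(4R/\delta))^\kappa)$. The second pays for not knowing $R$ and has a single logarithm, so it does not affect the order.

### 3.3 Matching lower bounds

In this subsection a query at $x$ returns $f(x)$ and the entire set $\partial f(x)$. Algorithms may be randomized and may query anywhere in $\mathbb R^d$.

**Theorem 2** ($\ell_p$ with $p\ge2$). *Let $2\le p<\infty$, $\varepsilon\le G/60$ and $\delta\le e^{-32p}R$. There is a $d_0$, polynomial in $G/\varepsilon$ and $R/\delta$ for fixed $p$, such that the following holds in $\ell_p^d$ for all $d\ge d_0$. For every algorithm making at most*
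$$\frac14\Big(\frac{G\log(R/\delta)}{960\,p\,\varepsilon}\Big)^p$$
*queries, there is an instance of (P) on which its output is $(\delta,\varepsilon)$-near-stationary with probability at most $1/10$. The instance satisfies $f(0)-f(x_*)\le10\varepsilon R$.*

**Theorem 3** (every norm). *Let $\varepsilon\le G/120$ and $\delta\le e^{-64}R/2$. For all sufficiently large $d$ and every norm on $\mathbb R^d$, the conclusion of Theorem 2 holds for algorithms making at most*
$$\frac14\Big(\frac{G\log(R/(2\delta))}{3840\,\varepsilon}\Big)^2$$
*queries.*

**Idea of the construction.** The classical hard function $\max_i(b_i-w_i)$ is easy for our problem. Once $\varepsilon^{-p}$ pieces are known, an algorithm can make them all active at one point, and their average slope is small.

To prevent this, we include every small nonnegative vector in a new slope, together with a spike on a later coordinate. A concave function $\Phi$ supplies the offsets, and it has two properties. First, a spike is worth at least as much as anything that could follow it, so each query reveals one coordinate. Second, adding a spike to a small vector gains at least $e^{-O(K)}$, even when the chain has length of order $(K/\varepsilon)^p$. Any tie with a small average slope is then strictly below a piece that the algorithm has not seen.

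**Other criteria.** By the complexity of a task we mean the least query budget that gives success probability $1/2$ on every instance in every dimension.

**Corollary 4.** *Fix $1<p<\infty$. There is a $c=c(p)>0$ such that, in $\ell_p$ and for $\varepsilon\le cG$, each task below has complexity $\Theta_p\big((G\varepsilon^{-1}\log Z)^\kappa\big)$ in the stated range.*

| | Task | $Z$ | Range |
|---|---|---|---|
| (a) | $(\delta,\varepsilon)$-near-stationary point | $R/\delta$ | $Z\ge1/c$ |
| (b) | $(\delta,\varepsilon)$-Goldstein-stationary point | $R/\delta$ | $Z\ge(G/\varepsilon)^2$ |
| (c) | certificate with $\lVert m\rVert_*\le\varepsilon$ and error at most $\eta$ | $\varepsilon R/\eta$ | $Z\ge1/c$ |
| (d) | $\lVert\nabla f_\lambda(x)\rVert_2\le\varepsilon$, for $p=2$ | $R/(\lambda\varepsilon)$ | $Z\ge1/c$ |
| (e) | task (a), assuming $f(0)-\inf f\le\Delta$ in place of $\lVert x_*\rVert\le R$ | $\Delta/(\varepsilon\delta)$ | $Z\ge1/c$ |

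*Here $f_\lambda(x)=\min_y\{f(y)+\|y-x\|_2^2/(2\lambda)\}$ is the Moreau envelope.*

**What is not settled.** For Goldstein stationarity with $\delta/R>(\varepsilon/G)^2$, Theorem 1 still applies, but we do not claim that its logarithmic factor is optimal. We also do not determine the complexity in a fixed dimension.

# Supplementary material

## 4 Algorithm-independent results

The next two facts are the Brøndsted–Rockafellar theorem and the transportation formula, in the forms we need.

**Fact 1.** *If $(x,m,\eta)$ is a certificate and $\delta>0$, then $x$ is $(\delta,\|m\|_*+\eta/\delta)$-near-stationary.*

*Proof.* If $\eta=0$, then $m\in\partial f(x)$. Otherwise set
$$\psi(u)=f(u)-f(x)-\langle m,u-x\rangle+\tfrac\eta\delta\|u-x\|.$$
By (1), $\psi(u)\ge-\eta+\frac\eta\delta\|u-x\|$, so $\psi$ has a minimizer $y$. Since $\psi(y)\le\psi(x)=0$, we have $\|y-x\|\le\delta$. The condition $0\in\partial\psi(y)$ gives a $g\in\partial f(y)$ with $\|g-m\|_*\le\eta/\delta$. ∎

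**Fact 2.** *Let $(x,m,\eta)$ be a certificate, $g\in\partial f(y)$ and $\alpha\in[0,1]$. Then the following is a certificate:*
$$x^+=(1-\alpha)x+\alpha y,\qquad m^+=(1-\alpha)m+\alpha g,\qquad\eta^+=(1-\alpha)\eta+\alpha(1-\alpha)\langle g-m,y-x\rangle.$$

*Proof.* Average (1) and the subgradient inequality at $y$ with weights $1-\alpha$ and $\alpha$. By convexity,
$$f(u)\ge f(x^+)+(1-\alpha)\langle m,u-x\rangle+\alpha\langle g,u-y\rangle-(1-\alpha)\eta.$$
Substitute $u-x=u-x^++\alpha(y-x)$ and $u-y=u-x^+-(1-\alpha)(y-x)$. ∎

We also use the standard formula for the subdifferential of a maximum. For a compact family of affine functions, or a finite family of real-valued convex functions, it is the convex hull of the subdifferentials of the active members.

## 5 Proofs for the conversion

**Lemma 1.** *Run steps 2–4 with $\varepsilon\le G$ and $r\ge2\delta$, starting from a certificate $(x_0,m_0,\eta_0)$ with $\|m_0\|_*\le G$. Then there is a certificate $(x_T,m_T,\eta_T)$ with*
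$$\|m_T\|_*+\frac{\eta_T}\delta\le\|m_0\|_*+\frac{\eta_0}r+\frac\varepsilon2.$$

*Proof.* We have $\gamma<1$ and $\alpha\le\Lambda\gamma\le1/4$. By induction $\|m_t\|_*\le G$, so the losses $\ell_t$ have dual norm at most one. They satisfy $m_t-m_{t-1}=2\alpha G\ell_t$.

Fact 2 gives certificates $(x_t,m_t,\eta_t)$ with
$$\eta_t=(1-\alpha)\eta_{t-1}+r(1-\alpha)^t\,2\alpha G\langle\ell_t,z_t\rangle.$$
Divide by $r(1-\alpha)^t$, sum over $t$, and apply (2):
$$\frac{\eta_T}{r(1-\alpha)^T}=\frac{\eta_0}r+2\alpha G\sum_{t=1}^T\langle\ell_t,z_t\rangle\le\frac{\eta_0}r+2\alpha G\gamma T-\|m_T-m_0\|_*.$$
Here $2\alpha G\gamma T=\varepsilon/2$ and $r(1-\alpha)^T\le re^{-\Lambda}=\delta$. Since $\eta_T\ge0$, the claim follows from the triangle inequality. ∎

*Proof of Theorem 1.* Consider one warm-start run with radius $r$ and query points $y_t=rz_t$. Write $\operatorname{avg}$ for the average over its rounds. Averaging the subgradient inequalities and using convexity shows that $(x_0,m_0,\eta_0)$ is a certificate, where
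$$\eta_0=\operatorname{avg}\langle g_t,y_t\rangle-\langle m_0,x_0\rangle.$$
By (2),
$$\operatorname{avg}\langle g_t,y_t\rangle+r\|m_0\|_*\le r\varepsilon/6.\tag{3}$$
Since $\|x_0\|\le r$, this gives $\eta_0\le r\varepsilon/6$.

Also $\langle g_t,y_t-x_*\rangle\ge0$, so $\operatorname{avg}\langle g_t,y_t\rangle\ge-R\|m_0\|_*$. If $r\ge2R$, then (3) implies $\|m_0\|_*\le\varepsilon/3$. The warm start therefore ends with $r\le4R$, after at most $\log_2(4R/\delta)$ runs. This proves the query bound.

Lemma 1 now gives $\|m_T\|_*+\eta_T/\delta\le\varepsilon/3+\varepsilon/6+\varepsilon/2=\varepsilon$, and Fact 1 gives near-stationarity. ∎

## 6 Proofs of the lower bounds

Fix $p\in[2,\infty)$ and let $q=p/(p-1)$, so that $(p-1)(q-1)=1$. Fix integers $K\ge2$ and $n\ge K^{p-1}$, and put
$$N=Kn,\qquad R_0=n^{1/p},\qquad\theta=K^{1/q}/R_0\le1,\qquad\beta=e^{-16pK}.$$
Let $\mathcal A=\{a\in\mathbb R_+^N:\|a\|_q\le\theta\}$. Every $a\in\mathcal A$ satisfies
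$$\|a\|_q^q\le Kn^{1-q},\qquad\|a\|_1\le\theta N^{1/p}=K.\tag{4}$$
We regard $\mathbb R^N$ as a subspace of $\mathbb R^{N+n}$ by appending zeros. For $a\in\mathbb R_+^{N+n}$ and $1\le k\le N$, write
$$a^{[k]}=(a_1,\dots,a_{k-1},4,0,\dots,0).$$

### 6.1 The offset function

Let $b_i=e^{-i/n}$ for $1\le i\le N+n$, and let $b_{N+n+1}=0$. For $a\in\mathbb R_+^{N+n}$, set $S_i=a_1+\dots+a_i$ with $S_0=0$, and define
$$Q_a(s)=\sum_{i=1}^{N+n}(b_i-b_{i+1})\,\mathbf 1\{s<S_i\},\qquad s\ge0.$$
Thus $Q_a$ is nonincreasing, equals $b_i$ on $[S_{i-1},S_i)$, and vanishes for $s\ge\|a\|_1$.

Call $[2l-2,2l)$ the $l$-th *cell*, and let $J=K+1$. For $\nu\in[0,1]^J$, put $W_l=\prod_{j<l}(\nu_j^2/3)$ and
$$\omega_\nu(s)=\begin{cases}\frac{W_l}3\big(2+(1-\nu_l)^2\big)&s\in[2l-2,2l-1),\ l\le J,\\[2pt]\frac{W_l}3\big(2-(1-\nu_l)^2\big)&s\in[2l-1,2l),\ l\le J,\\[2pt]0&s\ge2J.\end{cases}$$
On cell $l\le J$ this weight lies in $[W_l/3,W_l]$, and $W_{l+1}\le W_l/3$. Hence $\omega_\nu$ is nonincreasing, $0\le\omega_\nu\le1$, and $\int\omega_\nu=\frac43\sum_lW_l\le2$. Define
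$$\Phi(a)=\min_{\nu\in[0,1]^J}\int_0^\infty\omega_\nu(s)Q_a(s)\,ds.$$

The minimum can be computed backwards. Let $X_l$ and $Y_l$ be the integrals of $Q_a$ over the first and second halves of cell $l$, and let $D_l=X_l-Y_l\ge0$. Then $\Phi(a)=V_1$, where $V_{J+1}=0$ and
$$V_l=\frac13\min_{\nu_l\in[0,1]}\Big[2(X_l+Y_l)+(1-\nu_l)^2D_l+\nu_l^2V_{l+1}\Big].$$
We always use the minimizer
$$\nu_l=\frac{D_l}{D_l+V_{l+1}}\ \text{ if }D_l>0,\qquad\nu_l=0\ \text{ if }D_l=0.\tag{5}$$
Trying $\nu_{l+1}=0$ in the recursion, and using that $Q_a$ is nonincreasing, gives
$$V_{l+1}\le\tfrac43X_{l+1}\le2Y_l.\tag{6}$$

**Lemma 2.**

*(a) $\Phi$ is continuous and concave, and $0\le\Phi(a)\le\min\{2,\sum_ia_ib_i\}$.*

*(b) $\Phi(a^{[k]})\ge\Phi(a)$ for all $a\in\mathbb R_+^{N+n}$ and $k\le N$.*

*(c) $\Phi(a^{[k]})\ge\Phi(a)+(2K+10)\beta$ for all $a\in\mathcal A$ and $k\le N$.*

*Proof.* (a) We have
$$\int\omega_\nu Q_a=\sum_i(b_i-b_{i+1})\int_0^{S_i}\omega_\nu.$$
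This is jointly continuous in $(a,\nu)$. It is concave in $a$ because $\omega_\nu$ is nonincreasing. Taking the minimum over a compact set preserves both properties. The bounds follow from $Q_a\le1$, $\int\omega_\nu\le2$, $\omega_\nu\le1$ and $\int Q_a=\sum_ia_ib_i$.

(b) Write $\hat a=a^{[k]}$. Before $S_{k-1}$, the functions $Q_{\hat a}$ and $Q_a$ agree. On $[S_{k-1},S_{k-1}+4)$ we have $Q_{\hat a}=b_k\ge Q_a$. This interval contains a whole cell, say cell $l$, so $Q_{\hat a}\ge Q_a$ on $[0,2l)$.

Let $\nu$ be the minimizer (5) for $\hat a$. If $l\le J$, then $D_l=0$, so $\nu_l=0$ and $\omega_\nu$ vanishes on $[2l,\infty)$. If $l>J$, it vanishes there by definition. Therefore
$$\Phi(\hat a)=\int\omega_\nu Q_{\hat a}\ge\int\omega_\nu Q_a\ge\Phi(a).$$

(c) Form $a'$ from $a$ by setting coordinates $N+1,\dots,N+n$ to $1/n$. Since $(a')^{[k]}=a^{[k]}$, part (b) gives $\Phi(a^{[k]})\ge\Phi(a')$. It remains to bound $\Phi(a')-\Phi(a)$ from below.

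For the rest of the proof, $S_i,X_l,Y_l,D_l,V_l$ and the minimizer $\nu$ refer to $a'$. Let $S=\|a\|_1\le K$ and $L=\lfloor(S+1)/2\rfloor$. The first $L$ cells lie in $[0,S+1)$. Moreover, $S+1<2L+2$ and $L+1\le J$.

The difference $Q_{a'}-Q_a$ is nonnegative and is at least $e^{-(K+1)}$ on $[S,S+1)$. On that interval $\omega_\nu\ge W_{L+1}/3$. Hence
$$\Phi(a')-\Phi(a)\ge\int\omega_\nu(Q_{a'}-Q_a)\ge(3e)^{-(K+1)}\prod_{l\le L}\nu_l^2.\tag{7}$$

To bound the product, let $\mu_{l,i}$ be the length of the intersection of cell $l$ with $[S_{i-1},S_i)$, and put $\rho_l=\sum_i\mu_{l,i}^q$. Since $\sum_l\mu_{l,i}^q\le(a_i')^q$, (4) gives
$$\sum_{l\le L}\rho_l\le\|a'\|_q^q\le(K+1)n^{1-q}.\tag{8}$$

Fix $l\le L$ and a point $s$ in the first half of cell $l$. Let $i$ and $j$ be the indices with $s\in[S_{i-1},S_i)$ and $s+1\in[S_{j-1},S_j)$. Every coordinate of $a'$ is at most one, so $j>i$. The intervals with indices $i,\dots,j$ cover $[s,s+1)$, which lies in cell $l$. Hölder's inequality gives
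$$1\le(j-i+1)^{1/p}\rho_l^{1/q},\qquad\text{so}\qquad j-i\ge\frac{j-i+1}2\ge\frac1{2\rho_l^{p-1}}.$$
It follows that
$$Q_{a'}(s)-Q_{a'}(s+1)=\big(e^{(j-i)/n}-1\big)Q_{a'}(s+1)\ge\frac{Q_{a'}(s+1)}{2n\rho_l^{p-1}}.$$
Integrating over $s$ yields $D_l\ge Y_l/(2n\rho_l^{p-1})>0$. By (5), (6) and $p\ge2$,
$$\frac1{\nu_l}\le1+4n\rho_l^{p-1}\le\big(1+4n^{q-1}\rho_l\big)^{p-1}\le\exp\big(4(p-1)n^{q-1}\rho_l\big).$$
Together with (8), this gives $\prod_{l\le L}\nu_l^2\ge e^{-8(p-1)(K+1)}$. Since $3e\le e^3$, the right side of (7) is at least
$$e^{5(K+1)}e^{-8p(K+1)}\ge(2K+10)\beta.\qquad∎$$

### 6.2 The chain

Let $\tau=\beta/N$ and $\zeta=\tau/(K+8)$. For $w\in\mathbb R^N$ and $1\le k\le N$, define
$$h_k(w)=\max\Big\{0,\ \max_{a\in\mathcal A,\ 1\le j\le k}\big[\Phi(a^{[j]})-\tau j-\langle a^{[j]},w\rangle\big]\Big\},\qquad h=h_N.$$
Each $h_k$ is convex and depends only on $w_1,\dots,w_k$. It is $5$-Lipschitz in $\ell_p$, because $\|a^{[j]}\|_q\le\theta+4$. Lemma 2(a) gives $h(0)\le2$ and $h(b)=0$, where $b=(b_1,\dots,b_N)$. Also $\|b\|_p^p\le n/p$, so $\|b\|_p\le R_0$.

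**Lemma 3** (one coordinate at a time). *If $|w_i|<\zeta$ for all $i\ge k$, then $h(w)=h_k(w)$.*

*Proof.* Take a piece indexed by $(a,j)$ with $j>k$ and replace it by the piece $(a,k)$. By Lemma 2(b) applied to $a^{[j]}$, the $\Phi$ term does not decrease. The term $-\tau j$ increases by at least $\tau$. By (4), the linear term changes by at most $(\|a\|_1+8)\zeta\le\tau$. So the piece $(a,k)$ is at least as large. ∎

Let $I=\{N-n+1,\dots,N\}$ index the last $n$ coordinates.

**Lemma 4** (no small subgradient). *If $\|w_I\|_p\le2\beta R_0$, then every element of $\partial h(w)$ has $\ell_q$ norm greater than $\theta$.*

*Proof.* Suppose $-a\in\partial h(w)$ and $\|a\|_q\le\theta$. Every piece of $h$, including the zero piece, has the form $c-\langle v,\cdot\rangle$ with $v\ge0$ and $c\le\Phi(v)$. The vector $a$ is a convex combination of the vectors $v$ of active pieces. Thus $a\in\mathcal A$, and concavity of $\Phi$ gives
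$$h(w)\le\Phi(a)-\langle a,w\rangle.\tag{9}$$

Since $|I|=n=R_0^p$, some $k\in I$ has $|w_k|\le2\beta$. By Hölder's inequality,
$$\Big|\sum_{i\ge k}a_iw_i\Big|\le2\beta R_0\theta\le2K\beta.$$
Evaluating the piece $(a,k)$ and using Lemma 2(c),
$$\begin{aligned}h(w)&\ge\Phi(a^{[k]})-\tau k-\langle a,w\rangle+\sum_{i\ge k}a_iw_i-4w_k\\&\ge\Phi(a)-\langle a,w\rangle+(2K+10)\beta-\beta-2K\beta-8\beta.\end{aligned}$$
The last four terms sum to $\beta>0$, which contradicts (9). ∎

### 6.3 Hiding the coordinates

Choose $N$ disjoint blocks of $M$ coordinates in $\mathbb R^d$, where
$$M=\big\lceil450R_0^2\zeta^{-2}\log(20N^2)\big\rceil,\qquad d\ge d_0=NM.$$
Let $\sigma_i$ have independent uniform signs on block $i$ and zeros elsewhere. Let $U$ be the matrix with rows $M^{-1/q}\sigma_i$. Then $\|U^\top v\|_q=\|v\|_q$ for all $v$, and hence $\|Ux\|_p\le\|x\|_p$. Define
$$F_k(x)=\max\{h_k(Ux),\ 6\|x\|_p-12R_0\},\qquad F=F_N.$$
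The function $F_k$ depends only on $\sigma_1,\dots,\sigma_k$.

The function $F$ is convex, nonnegative and $6$-Lipschitz, with $F(0)\le2$. The point $x_*=M^{-1/p}\sum_{i\le N}b_i\sigma_i$ satisfies $Ux_*=b$ and $\|x_*\|_p\le R_0$. So $F(x_*)=0$, and $x_*$ is a minimizer. Since $h_k(Ux)\le2+5\|x\|_p$ and $R_0\ge1$,
$$F_k(x)=6\|x\|_p-12R_0\qquad\text{for all $k$ whenever }\|x\|_p>14R_0.\tag{10}$$

**Lemma 5.** *Suppose that $\|x\|_p>15R_0$, or that $|(Ux)_i|<\zeta$ for all $i\in I$. Then $x$ is not $(\beta R_0,\theta/5)$-near-stationary for $F$.*

*Proof.* Let $\|y-x\|_p\le\beta R_0$ and $g\in\partial F(y)$. In the first case, (10) gives $\|g\|_q=6$.

In the second case, $\|(Uy)_I\|_p\le(\zeta+\beta)R_0\le2\beta R_0$. Write
$$g=(1-\mu)U^\top v+\mu\xi,\qquad v\in\partial h(Uy),\quad\xi\in\partial(6\|\cdot\|_p)(y),\quad\mu\in[0,1],$$
where $\mu>0$ only if the norm term is active at $y$. By Lemma 4, $\|U^\top v\|_q>\theta$. This settles the case $\mu=0$.

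If $\mu>0$, then $\|y\|_p\ge2R_0$, because $h\ge0$. Convexity gives $\langle U^\top v,y-x_*\rangle\ge0$ and
$$\langle\xi,y-x_*\rangle\ge6(\|y\|_p-R_0)\ge2(\|y\|_p+R_0)\ge2\|y-x_*\|_p.$$
Hence $\|g\|_q\ge2\mu$. On the other hand, $\|g\|_q\ge(1-\mu)\theta-6\mu\ge\theta-7\mu$. Together these give $\|g\|_q\ge2\theta/9>\theta/5$. ∎

**Lemma 6.** *An algorithm making $T\le N-n$ queries to $F$ outputs a $(\beta R_0,\theta/5)$-near-stationary point with probability at most $1/10$, over the signs and its own randomness.*

*Proof.* Consider a simulated run in which query $t$ is answered using $F_t$. Denote its queries by $x_1,\dots,x_T$ and its output by $x_{T+1}$. Then $x_t$ is independent of $\sigma_t,\dots,\sigma_N$.

For a fixed $x$, the Euclidean norm of any block of $x$ is at most $M^{1/2-1/p}\|x\|_p$. If $\|x\|_p\le15R_0$, Hoeffding's inequality therefore gives
$$\Pr\big(|(Ux)_i|\ge\zeta\big)\le2\exp\Big(-\frac{\zeta^2M}{450R_0^2}\Big)\le\frac1{10N^2}.$$
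By a union bound, with probability at least $9/10$, every $t\le T+1$ satisfies
$$\|x_t\|_p>15R_0\qquad\text{or}\qquad|(Ux_t)_i|<\zeta\ \text{ for all }i\ge t.$$

Both conditions are open. On this event, (10) and Lemma 3 show that $F=F_t$ in a neighborhood of $x_t$, so the two functions have the same value and subdifferential at $x_t$. By induction, the real run coincides with the simulated one. Every $i\in I$ is at least $T+1$, so Lemma 5 applies to the output. ∎

*Proof of Theorem 2.* Choose
$$K=\Big\lfloor\frac{\log(R/\delta)}{16p}\Big\rfloor\ge2,\qquad B=\frac G{30\varepsilon}\ge2,\qquad n=\lfloor K^{p-1}B^p\rfloor.$$
Then $n\ge\frac12K^{p-1}B^p\ge\max\{K^{p-1},B^p\}$. So the construction applies, and $R_0\ge B$. We also have $\theta\ge1/B$ and $\beta\ge\delta/R$. Set
$$f(x)=\frac{GR}{6R_0}\,F\Big(\frac{R_0x}R\Big).$$
This function is $G$-Lipschitz and has a minimizer of norm at most $R$. Its initial gap is at most $GR/(3B)=10\varepsilon R$.

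If $x$ is $(\delta,\varepsilon)$-near-stationary for $f$, then $R_0x/R$ is $(\beta R_0,\theta/5)$-near-stationary for $F$, because $6\varepsilon/G=1/(5B)\le\theta/5$. Lemma 6 covers every budget up to
$$N-n=(K-1)n\ge\frac14(KB)^p\ge\frac14\Big(\frac{G\log(R/\delta)}{960\,p\,\varepsilon}\Big)^p.$$
By averaging, some fixed choice of signs has success probability at most $1/10$. Finally, $1/\beta\le R/\delta$, so $d_0=NM$ has the stated polynomial size. ∎

## 7 Extension to other norms and criteria

*Proof of Theorem 3.* Let $d_0$ be the dimension in Theorem 2 for $p=2$ and parameters $(G,R/2,2\varepsilon,\delta)$. Dvoretzky's theorem (1961) states that, once $d$ is large enough in terms of $d_0$, every norm $\|\cdot\|_*$ on $\mathbb R^d$ admits a linear map $E:\mathbb R^{d_0}\to\mathbb R^d$ with
$$\tfrac12\|v\|_2\le\|Ev\|_*\le\|v\|_2\qquad\text{for all }v.$$
The middle expression is the support function of the image of the unit $\|\cdot\|$-ball under $E^\top$. That image therefore lies between the Euclidean balls of radii $1/2$ and $1$.

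Given a Euclidean instance $f$, put $\tilde f(x)=f(E^\top x)$. Then $\tilde f$ is $G$-Lipschitz, has a minimizer of norm at most $R$, and has the same initial gap as $f$. Since $\partial\tilde f(x)=E\,\partial f(E^\top x)$, one query to $f$ answers one query to $\tilde f$. If $x$ is $(\delta,\varepsilon)$-near-stationary for $\tilde f$, then $E^\top x$ is $(\delta,2\varepsilon)$-near-stationary for $f$. The claim follows from Theorem 2. ∎

*Proof of Corollary 4.* We decrease $c$ as needed.

(a) Combine Theorem 1 with Theorem 2 for $p\ge2$, and with Theorem 3 for $p<2$.

(b) The upper bound follows from (a). For the lower bound, if $\|y-x\|\le\delta$ and $g\in\partial f(y)$, then for all $u$,
$$f(u)\ge f(y)+\langle g,u-y\rangle\ge f(x)+\langle g,u-x\rangle-2G\delta.$$
By averaging, a $(\delta,\varepsilon)$-Goldstein-stationary point has a certificate with $\|m\|_*\le\varepsilon$ and $\eta=2G\delta$. By Fact 1, it is $(\delta',2\varepsilon)$-near-stationary for $\delta'=2G\delta/\varepsilon$. In the stated range, $\delta'/R\le2\sqrt{\delta/R}\le2c$. So the lower bound in (a) applies, with $\log(R/\delta')\ge\frac14\log(R/\delta)$.

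(c) Theorem 1 with $\delta=\eta/\varepsilon$ produces the required certificate. Conversely, by Fact 1, such a certificate implies $(\eta/\varepsilon,2\varepsilon)$-near-stationarity.

(d) The vector $v=\nabla f_\lambda(x)$ belongs to $\partial f(x-\lambda v)$. So $\|v\|_2\le\varepsilon$ implies $(\lambda\varepsilon,\varepsilon)$-near-stationarity. Conversely, $\nabla f_\lambda$ is $1/\lambda$-Lipschitz, and $\|\nabla f_\lambda(y)\|_2\le\|g\|_2$ for every $g\in\partial f(y)$. So $(\lambda\varepsilon/2,\varepsilon/2)$-near-stationarity implies $\|v\|_2\le\varepsilon$. Apply (a) in both directions.

(e) For the upper bound, skip the warm start. Apply Lemma 1 to the certificate $(0,0,\Delta)$ with $r=2\Delta/\varepsilon$, and then Fact 1. For the lower bound, use Theorem 2 or 3 with $R=\Delta/(10\varepsilon)$, so that the hard instance has initial gap at most $\Delta$. ∎
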